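\documentclass[11pt, onecolumn, a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{{\rm e}}
\newcommand{\jj}{{\rm j}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Herm}{^{\mathsf H}}
\newcommand{\Tran}{^{\mathsf T}}
\newcommand{\ellv}{\boldsymbol{\ell}}
\newcommand{\av}{{\bf a}}
\newcommand{\tv}{{\bf t}}
\newcommand{\uv}{{\bf u}}
\newcommand{\wv}{{\bf w}}
\newcommand{\xv}{{\bf x}}
\newcommand{\yv}{{\bf y}}
\newcommand{\zv}{{\bf z}}
\newcommand{\Gm}{{\bf G}}
\newcommand{\Id}{{\bf I}}
\newcommand{\Rm}{{\bf R}}
\newcommand{\Um}{{\bf U}}
\newcommand{\Vm}{{\bf V}}
\newcommand{\Ac}{{\cal A}}
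\newcommand{\Hc}{{\cal H}}

\begin{document}

\title{Field Reconstruction with Nonuniformly Deployed Sensors:
A Short Derivation of the Limiting Spectral Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a bandlimited field is estimated from noisy samples taken by
randomly placed sensors, the error of the best linear filter is governed
by the spectrum of $\Vm\Vm\Herm$, where $\Vm$ is a $d$-fold Vandermonde
matrix. Suppose that $d$ is fixed, that the sampling points are i.i.d.\
with a density, and that the aspect ratio of $\Vm$ has a finite positive
limit. Nordio and Chiasserini expressed the limiting spectral
distribution of $\Vm\Vm\Herm$ as a mixture of rescaled distributions of
uniform deployments, by computing the moments of every order. We give a
short, self-contained proof that avoids the method of moments. It rests
on one estimate, which shows that cutting the monitored region into
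cells hardly changes the spectrum. The proof holds for every probability
density, continuous or not, and also establishes that the limits exist.
We then recover the moment formula and the asymptotic mean square error
as consequences.
\end{abstract}

\section{Introduction}

A wireless sensor network that monitors a physical field rarely samples
it evenly. Some areas cannot host sensors, and packets from other areas
are lost more often than average. The sink node therefore has to
reconstruct the field from samples whose spatial density varies, and may
vanish on part of the region.

Nordio and Chiasserini~\cite{NC} quantified the effect of this
unevenness. In their model, $m$ i.i.d.\ points with density $f_x$ sample
a field with $n^d$ harmonics, and $n^d/m\to\beta\in(0,\infty)$. Their
main result~\cite[Theorem~5.2]{NC} concerns the limiting spectral
distribution (LSD) of $\Vm\Vm\Herm$, where $\Vm$ is the sampling matrix.
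It says that each location $\zv$ contributes the LSD of a uniform
network with aspect ratio $\beta/f_x(\zv)$, dilated by the factor
$f_x(\zv)$. They deduce it from a formula for the asymptotic moments of
all orders~\cite[Theorem~5.1]{NC}.

Our aim is to prove this result directly. Divide the region into
congruent cells. Sensors in different cells interact weakly, so a smooth
spectral statistic is nearly a sum of contributions of single cells. By
translation invariance, a cell on which the density is constant
contributes as much as any cell of a uniform network with the same
number of sensors per unit volume. Adding up the cells gives the
mixture. Jensen's inequality and a tail bound for the Fej\'er kernel
make this argument rigorous, for any fixed $d\ge1$ and any probability
density $f_x$.

Section~\ref{sec:related} discusses earlier proofs and the origin of our
tools. The model and the notation are set up in
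Sections~\ref{sec:model} and~\ref{sec:prelim}. The theorems are stated
in Section~\ref{sec:results} and applied to the reconstruction error in
Section~\ref{sec:losses}, and Section~\ref{sec:conclusion} sums up.
Appendix~\ref{app:lsd} contains the whole proof of the main theorem,
while Appendix~\ref{app:moments} deduces the moment formula from it.

\section{Related Work\label{sec:related}}

For uniformly distributed sampling points, the asymptotic moments of
$\Vm\Vm\Herm$ were found by Nordio, Chiasserini and
Viterbo~\cite{TSP1,TSP2} as sums over set partitions. Ryan and
Debbah~\cite[Theorem~3]{RD} treated continuous densities for $d=1$.
Still for $d=1$, Tucci and Whiting~\cite{TW} used Carleman's criterion
to show that the LSD exists for continuous densities. They also extended
the moment formula to densities that belong to every $L^q$, $q<\infty$,
and have nonnegative Fourier coefficients. Moments are also the tool of
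Bordenave~\cite{Bordenave} for the related Euclidean random matrices.

The proof in~\cite{NC} expands the trace of $(\Vm\Vm\Herm)^p$ over the
partitions of $\{1,\ldots,p\}$. A partition with $k$ blocks produces a
$kd$-dimensional integral of a product of Dirichlet kernels. Its limit
is evaluated one coordinate at a time, by means of the localization
argument of~\cite[Appendix~H]{RD}. The moments are then summed into a
Laplace transform, under the proviso that the series converges, and the
transform is inverted. We know of no earlier proof that bypasses the
moments. Our proof of the main theorem needs neither the partitions, nor
these integrals, nor a passage from moments to distributions, and it
uses no result of the works above.

The techniques we use instead are classical in other fields. The scheme
of passing to a Poisson process, cutting a cube into cells and
approximating a density by step functions goes back to Beardwood, Halton
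and Hammersley~\cite{BHH}, and is developed in~\cite{Yukich}. Limits
that integrate a homogeneous limit over the local density are familiar
in geometric probability~\cite{PY}. Decoupling into boxes is also a
standard way to construct the density of states of a random
operator~\cite{PF}. The convexity device in Lemma~\ref{lem:T}(c) is the
one used by Laptev and Safarov~\cite{LS} for Szeg\H{o}-type theorems,
and measuring leakage across a boundary by a squared kernel is an idea
found in Landau's work on sampling~\cite{Landau}. Finally,
Appendix~\ref{app:moments} uses an inequality of Berezin--Lieb
type~\cite{Berezin}. Our contribution is to show that these ideas give a
direct proof of the theorem of~\cite{NC}; the forms in which we need
them are all proved below.

\section{Network Model\label{sec:model}}

We adopt the model of~\cite{NC}. Fix $d\ge1$ and let
$\Hc=[-\frac12,\frac12)^d$, with addition modulo $1$ in each coordinate.
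The sampling points $\xv_1,\ldots,\xv_m$ are i.i.d.\ with probability
density $f_x$ on $\Hc$. No regularity is required of $f_x$. Put
\[ N=n^d,\qquad \beta_{n,m}=N/m, \]
and associate with each point $\xv$ the unit vector
\[
\uv(\xv)=N^{-1/2}\left(\ee^{-\jj2\pi\ellv\Tran\xv}
\right)_{\ellv\in\{0,\ldots,n-1\}^d}\in\mathbb{C}^N .
\]
The $d$-fold Vandermonde matrix $\Vm$ has size $N\times m$ and entries
$m^{-1/2}\ee^{-\jj2\pi\ellv\Tran\xv_q}$. Hence
\begin{equation}
\Vm\Vm\Herm=\beta_{n,m}\Rm,\qquad
\Rm=\sum_{q=1}^m\uv(\xv_q)\uv(\xv_q)\Herm .
\label{eq:R}
\end{equation}

The field is $\uv(\xv)\Herm\av$, where the spectrum $\av$ has zero mean
and covariance $\sigma_a^2\Id$. The sink knows the points $\xv_q$ and
observes the field there in white noise of variance $\sigma_n^2$.
Spectrum, noise and points are independent. With
$\gamma=\sigma_a^2/\sigma_n^2$, the normalized mean square error (MSE)
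of the best linear estimate of $\av$ is
\begin{equation}
{\rm MSE}^{(n)}=\EE\left[\tr\,(\Id+\gamma\Rm)^{-1}\right].
\label{eq:mse}
\end{equation}
Here and below, $\Tr$ is the trace and $\tr=N^{-1}\Tr$.

\section{Preliminaries\label{sec:prelim}}

\subsection{Useful definitions}

\begin{definition}
The average spectral distribution of an $N\times N$ Hermitian random
matrix with eigenvalues $\lambda_i$ is the probability measure
$\EE[N^{-1}\sum_i\delta_{\lambda_i}]$. Its weak limit as $N\to\infty$,
when there is one, is the LSD.
\end{definition}

\begin{definition}
Let $\Ac=\{\zv\in\Hc: f_x(\zv)>0\}$ be the covered area, and let
$|\cdot|$ denote Lebesgue measure. The values taken by $f_x$ on $\Ac$
have distribution function
\[ G_x(y)=|\{\zv\in\Ac: f_x(\zv)\le y\}|\,/\,|\Ac| , \]
and we write $g_x(y)\dd y$ for the measure ${\rm d}G_x(y)$.
\end{definition}

As in~\cite{NC}, $g_x$ and the densities of LSDs are generalized
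densities: they stand for measures and may contain Dirac masses. The
next definition is needed only for the moment formula.

\begin{definition}
\label{def:v}
Let $\Omega_{p,k}$ be the set of partitions of $\{1,\ldots,p\}$ into $k$
blocks. For $\omega\in\Omega_{p,k}$, let $\zeta_\omega(n)$ count the
vectors $(\ell_1,\ldots,\ell_p)\in\{0,\ldots,n-1\}^p$ such that, with
$\ell_0=\ell_p$,
\begin{equation}
\sum_{i\in B}(\ell_i-\ell_{i-1})=0\quad\text{for every block $B$ of $\omega$}.
\label{eq:constraints}
\end{equation}
We set $v(\omega)=\lim_{n\to\infty}\zeta_\omega(n)/n^{p-k+1}$.
\end{definition}

These are the coefficients of~\cite{TSP2,NC}: expanding the Dirichlet
kernels in the integral that defines $v(\omega)$
in~\cite[Appendix~A]{NC} gives the count above. The reason why the limit
exists is recalled in Appendix~\ref{app:moments}.

\subsection{Standard results}

\emph{Eigenvalues.} Adding a positive semidefinite matrix to a Hermitian
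matrix decreases none of its ordered eigenvalues~\cite[Section~4.3]{HJ}.

\emph{Poisson processes}~\cite[Chapter~2]{Kingman}. A Poisson process
with integrable intensity $\kappa\ge0$ consists of a Poisson number,
with mean $\int\kappa$, of i.i.d.\ points with density proportional to
$\kappa$. Its restrictions to disjoint sets are independent Poisson
processes. The union of independent Poisson processes is a Poisson
process, and the intensities add.

\emph{The Fej\'er kernel.} Summing a geometric series gives
\begin{equation}
N\,|\uv(\xv)\Herm\uv(\xv+\tv)|^2=\Phi_n(\tv)
:=\prod_{j=1}^d\frac{\sin^2(\pi nt_j)}{n\sin^2(\pi t_j)} .
\label{eq:fejer}
\end{equation}
Each factor is a probability density on $[-\frac12,\frac12)$, by
Parseval's identity. It is at most $1/(4nt_j^2)$ there, since
$|\sin\pi t_j|\ge2|t_j|$. Thus a random vector $\tv$ with density
$\Phi_n$ satisfies
\begin{equation}
\mathbb{P}(|t_j|>\epsilon)\le\frac{1}{2n\epsilon},\qquad\epsilon>0 .
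\label{eq:tail}
\end{equation}
In Appendix~\ref{app:moments} we also use Fej\'er's theorem:
$\Phi_n*f\to f$ in $L^p(\Hc)$ whenever $f\in L^p(\Hc)$ and
$1\le p<\infty$.

\section{Vandermonde matrices with arbitrary phase density\label{sec:results}}

We begin with the main theorem of~\cite{NC}. The existence of the limits
is part of the statement, also in the uniform case.

\begin{theorem}
\label{th:lsd}
Assume that
\begin{itemize}
\item $d\ge1$ is fixed, and the sampling points are i.i.d.\ with an
arbitrary probability density $f_x$ on $\Hc$;
\item $n,m\to\infty$ with $\beta_{n,m}\to\beta\in(0,\infty)$.
\end{itemize}
Then $\Vm\Vm\Herm$ has an LSD $f_{\lambda,x}(d,\beta,\cdot)$, which
depends only on $d$, $\beta$ and $f_x$. Let $\lambda_{x,\beta}$ be a
random variable with this law, and replace the subscript $x$ by $u$ when
$f_x\equiv1$. For every bounded or nonnegative Borel function $h$,
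\begin{equation}
\EE\,h(\lambda_{x,\beta})=(1-|\Ac|)\,h(0)
+\int_\Ac\EE\,h\!\left(f_x(\zv)\,\lambda_{u,\beta/f_x(\zv)}\right)\dd\zv .
\label{eq:mixture}
\end{equation}
Equivalently,
\begin{equation}
f_{\lambda,x}(d,\beta,z)=(1-|\Ac|)\,\delta(z)
+|\Ac|\int_0^\infty\frac{g_x(y)}{y}\,
f_{\lambda,u}\!\left(d,\frac{\beta}{y},\frac{z}{y}\right)\dd y .
\label{eq:density}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lsd}.
\end{IEEEproof}

\begin{remark}
The central estimate is~(\ref{eq:cut}): cutting $\Hc$ into $K^d$ cells
changes a smooth, normalized spectral statistic by $O(\sqrt{K/n})$ when
the density is a bounded step function on those cells. We use it at two
scales. With $K$ proportional to $n$, each cell holds a bounded mean
number of sensors, and we obtain the existence of the uniform limit.
With $K$ fixed, we obtain the mixture.
\end{remark}

The moment formula, which is the starting point in~\cite{NC}, now comes
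second.

\begin{theorem}
\label{th:moments}
Under the assumptions of Theorem~\ref{th:lsd}, let
$I_k=\int_\Hc f_x(\zv)^k\dd\zv$. For every integer $p\ge1$,
\begin{equation}
\lim_{n,m\to\infty}\EE\left[\tr\,(\Vm\Vm\Herm)^p\right]
=\EE\,\lambda_{x,\beta}^p
=\sum_{k=1}^p\beta^{p-k}I_k\sum_{\omega\in\Omega_{p,k}}v(\omega)^d .
\label{eq:moments}
\end{equation}
The three quantities are finite if $I_p<\infty$, and equal to $+\infty$
otherwise.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:moments}.
\end{IEEEproof}

\section{Reconstruction error with coverage holes and losses\label{sec:losses}}

The network analysis in~\cite{NC} is based on the following expression
of the MSE. Let
$\eta_u(d,\beta,\gamma)=\EE[(1+\gamma\lambda_{u,\beta})^{-1}]$ be the
$\eta$-transform of the uniform LSD.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:lsd}, for every $\gamma>0$,
\[
\lim_{n,m\to\infty}{\rm MSE}^{(n)}=1-|\Ac|+|\Ac|\int_0^\infty g_x(y)\,
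\eta_u\!\left(d,\frac{\beta}{y},\frac{\gamma y}{\beta}\right)\dd y .
\]
\end{corollary}
\begin{IEEEproof}
The LSD of $\Rm$ is the law of $\lambda_{x,\beta}/\beta$. Hence
(\ref{eq:mse}) tends to $\EE\,h(\lambda_{x,\beta})$ with
$h(z)=(1+\gamma z/\beta)^{-1}$, $z\ge0$. Now apply~(\ref{eq:mixture}).
\end{IEEEproof}

\begin{remark}
The coverage holes and the area-dependent collision probabilities
considered in~\cite{NC} lead to densities with jumps. The statements
above apply to them as they stand, whatever the shape of the
(measurable) areas involved.
\end{remark}

\section{Conclusion\label{sec:conclusion}}

We derived the LSD formula of Nordio and Chiasserini from three
properties of smooth spectral statistics. One sensor has a bounded
effect on them, a translation has no effect, and distinct cells
contribute almost additively. The argument covers i.i.d.\ sampling points
with any density, in any fixed dimension and at any finite positive
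limiting aspect ratio. As in~\cite{NC}, the result reduces the problem
to the uniform LSD, and does not give that distribution in closed form.

\appendices

\section{Proof of Theorem~\ref{th:lsd}\label{app:lsd}}

Call $\varphi:\mathbb{R}\to\mathbb{R}$ a \emph{test function} if it is
bounded and of class $C^2$, with $\varphi(0)=0$, $|\varphi'|\le1$ and
$|\varphi''|\le2$. Every smooth compactly supported function has the
form $a+b\varphi$ with $a,b$ constant, so test functions determine
probability measures. Fix a test function $\varphi$. For a finite list
of points $X$, let $\Um$ have columns $\uv(\xv)$, $\xv\in X$, and define
\[ T(X)=\Tr\varphi(\Um\Um\Herm)=\Tr\varphi(\Um\Herm\Um),
\qquad T(\emptyset)=0 . \]
The two traces agree because the matrices have the same nonzero
eigenvalues and $\varphi(0)=0$.

\begin{lemma}
\label{lem:T}
The function $T$ has the following properties.
\begin{itemize}
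\item[(a)] Adding a point to $X$ changes $T(X)$ by at most $1$.
\item[(b)] Translating $X$ does not change $T(X)$.
\item[(c)] If $X$ is split into groups $X_1,\ldots,X_r$, then
\[
\Big|T(X)-\sum_{i=1}^rT(X_i)\Big|\le
\sum_{\xv\not\sim\yv}|\uv(\xv)\Herm\uv(\yv)|^2 ,
\]
where the sum is over the ordered pairs of points in different groups.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(a) The matrix $\Um\Um\Herm$ gains a positive semidefinite term of trace
$1$. Its ordered eigenvalues thus increase by nonnegative amounts that
sum to $1$, and $|\varphi'|\le1$.

(b) The entries $\uv(\xv)\Herm\uv(\yv)$ of $\Gm=\Um\Herm\Um$ depend only
on the differences $\xv-\yv$.

(c) Let $\Gm_0$ be the block diagonal matrix obtained from $\Gm$ by
setting to zero the entries between different groups. Choose an
orthonormal eigenbasis of $\Gm_0$ in which every vector $\wv$ is
supported on one group. The eigenvalue of $\wv$ is then
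$\wv\Herm\Gm_0\wv=\wv\Herm\Gm\wv$. For convex $\psi$, Jensen's
inequality gives $\psi(\wv\Herm\Gm\wv)\le\wv\Herm\psi(\Gm)\wv$, and
summing over $\wv$ gives $\Tr\psi(\Gm_0)\le\Tr\psi(\Gm)$. Both functions
$\psi(t)=t^2\pm\varphi(t)$ are convex, so
\[ |\Tr\varphi(\Gm)-\Tr\varphi(\Gm_0)|\le\Tr\Gm^2-\Tr\Gm_0^2 . \]
This is the stated inequality.
\end{IEEEproof}

For an integrable function $\rho\ge0$ on $\Hc$, let $X_\rho$ be a
Poisson process with intensity $N\rho$, and put
\[ F_n(\rho)=N^{-1}\,\EE\,T(X_\rho) . \]
Both $X_\rho$ and $X_{\rho'}$ can be built by adding points to
$X_{\min(\rho,\rho')}$, and the mean total number of added points is
$N\|\rho-\rho'\|_1$. By (a),
\begin{equation}
|F_n(\rho)-F_n(\rho')|\le\|\rho-\rho'\|_1 .
\label{eq:lip}
\end{equation}

\subsection{Cutting the region into cells}

Divide $\Hc$ into $K^d$ cubic cells of side $1/K$. Each is a translate
of $Q=K^{-1}\Hc$. For a number $c\ge0$, set
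$F_{n,K}(c)=K^dF_n(c\,1_Q)$. We claim that, if $\rho$ is constant on
each cell,
\begin{equation}
\Big|F_n(\rho)-\int_\Hc F_{n,K}(\rho(\zv))\dd\zv\Big|
\le2d\,\|\rho\|_\infty^2\sqrt{K/n} .
\label{eq:cut}
\end{equation}

Apply (c) to $X_\rho$, grouped by cells, then take expectations and
divide by $N$. By (b), a cell on which $\rho=c$ contributes
$K^{-d}F_{n,K}(c)$, so the cells add up to the integral
in~(\ref{eq:cut}). Distinct cells carry independent processes.
By~(\ref{eq:fejer}), the error is therefore at most
\[
\frac1N\iint_{\xv\not\sim\yv}N^2\rho(\xv)\rho(\yv)\,
|\uv(\xv)\Herm\uv(\yv)|^2\dd\xv\dd\yv
\le\|\rho\|_\infty^2\iint_{\xv\not\sim\yv}\Phi_n(\yv-\xv)\dd\xv\dd\yv .
\]
The last integral is the probability that $\xv$ and $\xv+\tv$ lie in
different cells, where $\xv$ is uniform and $\tv$ is independent with
density $\Phi_n$. In that event, for some $j$, either $|t_j|>\epsilon$
or the $j$-th coordinate of $\xv$ is within $\epsilon$ of one of the $K$
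division points. By~(\ref{eq:tail}), the probability is at most
$d\,(1/(2n\epsilon)+2K\epsilon)$. The choice $\epsilon=1/(2\sqrt{nK})$
proves~(\ref{eq:cut}).

\subsection{Constant intensity}

For a constant function $\rho\equiv c$, inequality~(\ref{eq:cut}) reads
\begin{equation}
|F_n(c)-F_{n,K}(c)|\le2dc^2\sqrt{K/n}\qquad\text{for all $n$ and $K$}.
\label{eq:const}
\end{equation}
We deduce that $F_n(c)$ converges. Fix an integer $L\ge1$ and take
$K=\lfloor n/L\rfloor$, so that $n/K\to L$. The number of points of
$X_{c1_Q}$ is Poisson with mean $a_n=c(n/K)^d\to cL^d$. Thus
\[
F_{n,K}(c)=\Big(\frac Kn\Big)^d\sum_{r\ge0}\ee^{-a_n}\frac{a_n^r}{r!}\,
\EE\,T\Big(\frac{\yv_1}{K},\ldots,\frac{\yv_r}{K}\Big),
\]
where the $\yv_i$ are i.i.d.\ and uniform on $\Hc$. For fixed
$\yv_1,\ldots,\yv_r$, the entries of the $r\times r$ matrix
$\Um\Herm\Um$ converge, being Riemann sums:
\[
\uv\Big(\frac{\yv}{K}\Big)\Herm\uv\Big(\frac{\yv'}{K}\Big)
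=\frac1N\sum_{\ellv}\ee^{\jj2\pi\frac nK(\ellv/n)\Tran(\yv-\yv')}
\longrightarrow\int_{[0,1]^d}\ee^{\jj2\pi L\,\tv\Tran(\yv-\yv')}\dd\tv .
\]
Hence $T(\yv_1/K,\ldots,\yv_r/K)$ converges, and by (a) its modulus is
at most $r$. By dominated convergence, $F_{n,\lfloor n/L\rfloor}(c)$ has
a finite limit. Then~(\ref{eq:const}) gives
$\limsup_nF_n(c)-\liminf_nF_n(c)\le4dc^2/\sqrt L$. Since $L$ is
arbitrary,
\[ F(c)=\lim_{n\to\infty}F_n(c) \]
exists. We have $F(0)=0$, and $F$ is $1$-Lipschitz by~(\ref{eq:lip}).

\subsection{Arbitrary intensity}

Now keep $K$ fixed. By~(\ref{eq:const}), $F_{n,K}(c)\to F(c)$ for every
$c\ge0$. So, if $\rho$ is constant on each cell, (\ref{eq:cut}) yields
\begin{equation}
\lim_{n\to\infty}F_n(\rho)=\int_\Hc F(\rho(\zv))\dd\zv .
\label{eq:local}
\end{equation}
As $K$ varies, such step functions are dense among the nonnegative
functions in $L^1(\Hc)$. Every $F_n$ is $1$-Lipschitz for the $L^1$
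norm, and so is the right-hand side of~(\ref{eq:local}). Therefore
(\ref{eq:local}) holds for every integrable $\rho\ge0$.

\subsection{Back to $m$ sensors}

Extend $\xv_1,\ldots,\xv_m$ to an infinite i.i.d.\ sequence, and let $M$
be an independent Poisson variable with mean $N/\beta$. Then
$(\xv_1,\ldots,\xv_M)$ is a copy of $X_{f_x/\beta}$, while
$T(\xv_1,\ldots,\xv_m)=\Tr\varphi(\Rm)$. By (a),
\[
\big|\EE\tr\varphi(\Rm)-F_n(f_x/\beta)\big|\le\frac{\EE|M-m|}{N}
\le\frac{\sqrt{N/\beta}+|N/\beta-m|}{N}\longrightarrow0 .
\]
By~(\ref{eq:local}), $\EE\tr\varphi(\Rm)$ converges for every test
function. The average spectral distributions of $\Rm$ are tight, because
they are supported on $[0,\infty)$ and have bounded mean $m/N$. Hence
they converge weakly. By~(\ref{eq:R}), $\Vm\Vm\Herm$ has an LSD, and it
is characterized by
\begin{equation}
\EE\,\varphi(\lambda_{x,\beta}/\beta)=\int_\Hc F(f_x(\zv)/\beta)\dd\zv .
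\label{eq:char}
\end{equation}

The function $F$ depends only on $d$ and $\varphi$. To identify it,
apply~(\ref{eq:char}) to the uniform density and the aspect ratio
$\beta/y$, where $y>0$:
\[ F(y/\beta)=\EE\,\varphi(y\lambda_{u,\beta/y}/\beta). \]
Since $F$ is continuous for every $\varphi$, the law of
$y\lambda_{u,\beta/y}$ is weakly continuous in $y$. The right-hand side
of~(\ref{eq:mixture}) thus defines a probability measure. Substituting
the last display and $F(0)=0=\varphi(0)$ into~(\ref{eq:char}) gives
(\ref{eq:mixture}) for $h(z)=\varphi(z/\beta)$. These functions
determine probability measures, so~(\ref{eq:mixture}) holds in general.

Finally, $f_x$ maps Lebesgue measure on $\Ac$ to $|\Ac|\,g_x(y)\dd y$,
and $y\lambda_{u,\beta/y}$ has density
$y^{-1}f_{\lambda,u}(d,\beta/y,z/y)$. This turns~(\ref{eq:mixture})
into~(\ref{eq:density}). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:moments}\label{app:moments}}

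\subsection{Moments of the LSD}

For completeness we first repeat the uniform computation of~\cite{TSP2}.
Let $B(i)$ be the block of $\omega$ that contains $i$. A combination of
the $k$ linear forms in~(\ref{eq:constraints}) with coefficients $c_B$
equals $\sum_i\ell_i(c_{B(i)}-c_{B(i+1)})$, with indices modulo $p$. It
vanishes identically exactly when all the $c_B$ are equal. The forms
thus have rank $k-1$, and their common integer zeros make up a full
lattice in a subspace of dimension $p-k+1$. Up to the covolume of this
lattice, $\zeta_\omega(n)/n^{p-k+1}$ is a Riemann sum for the volume of
the section of $[0,1)^p$ by that subspace. So $v(\omega)$ exists. For
$k=p$ we have $\zeta_\omega(n)=n$ and $v(\omega)=1$.

Let $f_x\equiv1$. Expand the trace, and group the column indices
$(q_1,\ldots,q_p)$ by the partition that records which of them coincide.
With $\ellv_0=\ellv_p$, orthogonality of the exponentials gives
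\begin{align*}
\EE\tr\,(\Vm\Vm\Herm)^p
&=\frac{1}{Nm^p}\sum_{q_1,\ldots,q_p}\ \sum_{\ellv_1,\ldots,\ellv_p}
\EE\prod_{i=1}^p\ee^{\jj2\pi(\ellv_i-\ellv_{i-1})\Tran\xv_{q_i}}\\
&=\sum_{k=1}^p\frac{m(m-1)\cdots(m-k+1)}{Nm^p}
\sum_{\omega\in\Omega_{p,k}}\zeta_\omega(n)^d
\ \longrightarrow\
\sum_{k=1}^p\beta^{p-k}\sum_{\omega\in\Omega_{p,k}}v(\omega)^d .
\end{align*}
The moments of order $p+1$ stay bounded too, so this limit equals
$\EE\,\lambda_{u,\beta}^p$.

For a general density, take $h(z)=z^p$, $z\ge0$, in~(\ref{eq:mixture}):
\[
\EE\,\lambda_{x,\beta}^p=\int_\Ac f_x(\zv)^p\sum_{k=1}^p
\Big(\frac{\beta}{f_x(\zv)}\Big)^{p-k}
\sum_{\omega\in\Omega_{p,k}}v(\omega)^d\dd\zv .
\]
This is the second equality in~(\ref{eq:moments}). Its value is finite
exactly when $I_p<\infty$.

\subsection{Convergence of the moments}

If $I_p=\infty$, the first equality in~(\ref{eq:moments}) follows from
weak convergence and Fatou's lemma. Let $I_p<\infty$. It suffices to
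prove that $t^p$ is uniformly integrable under the average spectral
distributions of $\Rm$. Put $\psi_\tau(t)=\max(t-\tau,0)^p$. Since
$t^p\le2^p\psi_\tau(t)$ for $t\ge2\tau$, we need only show that
\begin{equation}
\EE\tr\psi_\tau(\Rm)\to0\quad\text{as $\tau\to\infty$, uniformly along
the sequence $(n,m)$}.
\label{eq:ui}
\end{equation}

For a unit vector $\wv$, let $P_\wv(\yv)=\uv(\yv)\Herm\wv$. Then
$N|P_\wv|^2$ is a probability density on $\Hc$. The trigonometric
polynomial $\yv\mapsto P_\wv(\yv)\,\uv(\yv)\Herm\uv(\xv)$ has at most
$2^dN$ terms and equals $P_\wv(\xv)$ at $\yv=\xv$. By the
Cauchy--Schwarz inequality and Parseval's identity,
\[
|P_\wv(\xv)|^2\le2^dN\int_\Hc|P_\wv(\yv)|^2\,
|\uv(\yv)\Herm\uv(\xv)|^2\dd\yv .
\]
Summing over $\xv=\xv_1,\ldots,\xv_m$, we get
\[
\wv\Herm\Rm\wv\le\int_\Hc2^dS(\yv)\,N|P_\wv(\yv)|^2\dd\yv,\qquad
S(\yv)=\sum_{q=1}^m|\uv(\yv)\Herm\uv(\xv_q)|^2 .
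\]
Apply the nondecreasing convex function $\psi_\tau$, use Jensen's
inequality, and sum over an orthonormal eigenbasis of $\Rm$. Because
$\sum_\wv|P_\wv(\yv)|^2=1$, the result is
\begin{equation}
\tr\psi_\tau(\Rm)\le\int_\Hc\psi_\tau(2^dS(\yv))\dd\yv .
\label{eq:berezin}
\end{equation}

The variable $S(\yv)$ is a sum of independent terms with values in
$[0,1]$. In the expansion of $\EE[S(\yv)^r]$, the index tuples that
induce a given partition with $k$ blocks therefore contribute at most
$(\EE S(\yv))^k$. There are at most $r^r$ partitions, so
\[
\EE[S(\yv)^r]\le r^r\,b_n(\yv)^r,\qquad
b_n=1+\EE S=1+\beta_{n,m}^{-1}\,\Phi_n*f_x .
\]
We have $\psi_\tau(t)\le\min(t^p,t^{p+1}/\tau)$ for $t\ge0$.
In~(\ref{eq:berezin}), use the first bound where $b_n>\sqrt\tau$ and the
second elsewhere. With a constant $C$ depending only on $p$ and $d$,
\[
\EE\tr\psi_\tau(\Rm)\le C\int_{\{b_n>\sqrt\tau\}}b_n^p\dd\yv
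+\frac{C}{\sqrt\tau}\int_\Hc b_n^p\dd\yv .
\]
By Fej\'er's theorem, $b_n\to1+f_x/\beta$ in $L^p(\Hc)$, so the
functions $b_n^p$ are uniformly integrable. This proves~(\ref{eq:ui}).
\hfill$\blacksquare$

\end{document}
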